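# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF KERNEL ESTIMATORS FOR STRONG MIXING FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We give a short, self-contained proof of Oliveira's theorem on the joint asymptotic normality of the centered kernel density estimator and regression numerator for strong mixing functional data. It consists of one covariance bound and one telescoping identity, with no blocks, coupling, truncation or cut-off lag. We keep the original assumptions on the kernel, on the small ball probabilities and on the conditional moments of a single response. The mixing coefficients need only be $O(n^{-\beta})$ with $\beta>2$, and the volume parameter need only satisfy $n\phi(h)\to+\infty$. Where the density is positive, we deduce the asymptotic normality of the centered regression estimator, correcting its published variance.

KEYWORDS: functional data, kernel estimation, strong mixing, asymptotic normality.

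AMS SUBJECT CLASSIFICATION (2000): 62G05, 62G08, 60F05.

## 1. Introduction

A kernel estimator at a point $x$ only uses the observations that fall in a small ball around $x$. If a mixing sequence seldom visits this ball twice within a short time, the estimator should have the same limit law as for an independent sample. Results of this kind go back to Robinson [13] in finite dimension. For functional data, the regression estimator of Ferraty, Vieu [6] was shown to be asymptotically normal by Masry [7], and Oliveira [10, Theorem 4.4] obtained the joint limit law of its numerator and denominator. This last theorem is our subject; the almost complete convergence results of [10] are not discussed.

The proofs in [7, 10] cut the sample into large and small blocks, as does the recent one of Schafgans, Zinde-Walsh [14]. In [10] the blocks are coupled with independent variables through Bradley's lemma, their variance is found by separating short and long lags, and their higher moments are bounded by Yokoyama's inequality. Blocks may be avoided through Rio's version [12] of the Lindeberg method: see Coulon-Prieur, Doukhan [3], Neumann [8] and, for density estimation under strong mixing, El Machkouri [5]. The argument in [5] still requires auxiliary Gaussian variables, a separate treatment of first and second order Taylor terms, and two cut-off lags. The shortest earlier route we know, and the closest to ours, is that of Bardet, Doukhan, Lang, Ragache [2], who work with characteristic functions. Their application is to density estimation on the real line with a Lipschitz kernel, under other dependence conditions, and does not cover the theorem of [10].

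Our proof expands the characteristic function by two telescoping sums, and we claim no novelty for this expansion. The first sum appears in [2, Lemma 3] and in proofs of inequalities of Newman's type [9], such as Arab, Oliveira [1, Theorem 14]. The second is Rio's device [12], also used in [3, 5]. The simplification lies in what follows the expansion. We apply it to the *uncentered* summands, so that both arguments of each resulting covariance vanish unless the corresponding observation is in the ball. One integration over level sets, of the kind used by Rio [11], then deals at once with short lags, long lags and unbounded responses. Dominated convergence sums the bounds. There is no auxiliary sequence to choose, the variance of the dependent sum is never computed, and no mixing inequality or central limit theorem is quoted.

Under the assumptions listed in Section 2, this proves the theorem of [10] in full. It also removes the assumption made there on conditional moments given two observations, and relaxes the mixing and bandwidth conditions. Conditions of comparable strength are known in related settings [5, 14], so our contribution is the proof.

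## 2. Definitions and assumptions

Let $(X_j,Y_j)$, $j\ge1$, have the same distribution as $(X,Y)$, where $X$ takes values in a normed space $\mathbf S$ and $Y\ge0$. Stationarity is not assumed. Fix $x\in\mathbf S$ and bandwidths $h=h_n\to0$. Given a kernel $K$ and a positive volume function $\phi$, put

$$A_j=\{\|x-X_j\|\le h\},\qquad K_j=K\left(\frac{\|x-X_j\|}{h}\right),\qquad N=n\phi(h).$$

The estimators at $x$ are

$$\widehat f_n=\frac1N\sum_{j=1}^nK_j,\qquad \widehat g_n=\frac1N\sum_{j=1}^nY_jK_j,\qquad \widehat r_n=\frac{\widehat g_n}{\widehat f_n},$$

with $\widehat r_n=0$ when $\widehat f_n=0$. The following assumptions are those of [10], and we keep their labels.

**(K1):** $K$ is measurable, bounded and nonnegative, and vanishes outside $[0,1]$.

**(D1):** $\mathrm P(\|x-X\|\le t)=f(x)\phi(t)$ for small $t>0$, where $\phi$ is differentiable and $\phi(t)\to0$ as $t\to0$.

**(K2):** For $s=1,2$, and with $c_1=1$,
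$$\frac h{\phi(h)}\int_0^1K^s(u)\phi'(uh)\,du\longrightarrow c_s.$$

**(R1):** The functions $r(z)=\mathbb E(Y|X=z)$ and $g_2(z)=\mathbb E(Y^2|X=z)$ are continuous at $x$.

**(M1):** For some $M_1>0$, all $z$ and all integers $l\ge2$, $\ \mathbb E(Y^l|X=z)\le M_1^l\,l!\,g_2(z)$.

To describe the dependence, let $\alpha(l)$ be the supremum of $|\mathrm P(E\cap F)-\mathrm P(E)\mathrm P(F)|$ over all $k\ge1$, $E\in\sigma((X_j,Y_j),\,j\le k)$ and $F\in\sigma((X_j,Y_j),\,j\ge k+l)$. The next two assumptions are weaker forms of their counterparts in [10].

**(D2′):** $\sup_{j\ne k}\mathrm P(A_j\cap A_k)=O(\phi^2(h))$.

**(α1′):** $\alpha(l)=O(l^{-\beta})$ for some $\beta>2$.

As $\beta>2$, we may fix an integer $p>4$ such that

$$\sum_{l\ge1}\alpha(l)^{1/2-1/p}<\infty. \tag{1}$$

From now on $\phi$ stands for $\phi(h)$, inequalities are meant for large $n$, and $C$ denotes constants that do not depend on $n$ or on the indices of the observations. The summands of both estimators are bounded by a constant multiple of

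$$R_j=(1+Y_j)\,I_{A_j}.$$

We first record the routine facts about a single observation. Write $g_0=1$ and $g_1=r$.

**Lemma 2.1.** *Under* **(K1)**, **(K2)**, **(D1)**, **(R1)** *and* **(M1)**,

$$\mathbb ER_1^q\le C\phi,\qquad 1\le q\le p, \tag{2}$$

$$\frac1\phi\,\mathbb E(Y_1^lK_1^s)\longrightarrow c_s\,g_l(x)f(x),\qquad l=0,1,2,\quad s=1,2. \tag{3}$$

*Proof:* We have $R_1^q\le2^p(1+Y_1^p)I_{A_1}$. By **(M1)** and **(R1)**, $\mathbb E(Y^p|X=z)$ is bounded near $x$, so (2) follows from **(D1)**.

If $f(x)=0$, then $K_1=0$ almost surely and (3) is trivial. Otherwise the volume function is monotone and everywhere differentiable near $0$, hence absolutely continuous, and $\|x-X\|$ has density $f(x)\phi'(t)$ on $[0,h]$. The case $l=0$ is then **(K2)**. For $l=1,2$, conditioning on $X_1$ gives

$$\left|\mathbb E(Y_1^lK_1^s)-g_l(x)\mathbb EK_1^s\right|\le\sup_{\|z-x\|\le h}|g_l(z)-g_l(x)|\;\mathbb EK_1^s=o(\phi).\qquad\blacksquare$$

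## 3. Strong mixing samples

The dependence enters only through the next lemma, a localized form of Davydov's inequality [4]. For complex variables we write $\operatorname{Cov}(U,V)=\mathbb E(UV)-\mathbb EU\,\mathbb EV$. Define

$$\delta_n(l)=\min\left(\phi,\frac{\alpha(l)}{\phi}\right)^{1-2/p},\qquad\Delta_n=\sum_{l\ge1}\delta_n(l).$$

Each $\delta_n(l)$ tends to zero with $\phi$. Also $\delta_n(l)\le\alpha(l)^{1/2-1/p}$, since the minimum of two numbers is at most their geometric mean. By (1) and dominated convergence,

$$\Delta_n\longrightarrow0. \tag{4}$$

**Lemma 3.1.** *Assume* **(D1)**, **(D2′)** *and (2). Let $k<j$, let $U$ be a complex measurable function of the first $k$ observations, and let $V$ be one of $(X_j,Y_j)$. If $|U|\le R_k$ and $|V|\le R_j$, then*

$$|\operatorname{Cov}(U,V)|\le C\phi\,\delta_n(j-k),$$

*where $C$ does not depend on $U$ or $V$.*

*Proof:* Taking positive and negative parts of the real and imaginary parts, we may suppose $U,V\ge0$, at the cost of a factor $16$. Fubini's theorem gives Hoeffding's identity

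$$\operatorname{Cov}(U,V)=\int_0^\infty\!\!\int_0^\infty H(s,t)\,ds\,dt,\qquad H(s,t)=\mathrm P(U>s,V>t)-\mathrm P(U>s)\mathrm P(V>t).$$

By definition, $|H|\le\alpha(j-k)$. Each of the two nonnegative terms of $H$ is at most $C\phi^2$, because $\{U>s\}\subset A_k$ and $\{V>t\}\subset A_j$. Each is also at most $C\phi\max(s,t)^{-p}$, by (2) and Markov's inequality. So, putting $d=\min(\phi,\alpha(j-k)/\phi)$ and $w=\max(s,t)$, we have $|H|\le C\phi\min(d,w^{-p})$, and

$$|\operatorname{Cov}(U,V)|\le C\phi\int_0^\infty2w\min(d,w^{-p})\,dw=C\phi\,\frac p{p-2}\,d^{1-2/p}.\qquad\blacksquare$$

### 3.1. Asymptotic normality

We can now prove the main result.

**Theorem 3.2.** *Assume* **(K1)**, **(K2)**, **(D1)**, **(D2′)**, **(R1)**, **(M1)**, **(α1′)** *and $n\phi(h)\to+\infty$. Then*

$$T_n=\sqrt{n\phi(h)}\left(\widehat f_n-\mathbb E\widehat f_n,\ \widehat g_n-\mathbb E\widehat g_n\right)\xrightarrow{d}\mathcal N(0,\Gamma),\qquad\Gamma=c_2f(x)\begin{bmatrix}1&r(x)\\ r(x)&g_2(x)\end{bmatrix}.$$

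*Proof:* Fix $u,v\in\mathbb R$ and let $W_j=(u+vY_j)K_j$, so that $|W_j|\le CR_j$. We show that the characteristic function of $T_n$ at $(u,v)$ has the same limit as for an independent sample, and then compute that limit.

*Step 1. Comparison with an independent sample.* Put

$$\xi_j=e^{iW_j/\sqrt N},\qquad m=\mathbb E\xi_1,\qquad\Pi_0=1,\qquad\Pi_j=\xi_1\cdots\xi_j.$$

We have $\mathbb E\Pi_j-m\,\mathbb E\Pi_{j-1}=\operatorname{Cov}(\Pi_{j-1},\xi_j)$ and $\Pi_{j-1}=1+\sum_{k=1}^{j-1}(\Pi_k-\Pi_{k-1})$. As additive constants do not change a covariance,

$$\mathbb E\Pi_n-m^n=\sum_{j=1}^nm^{n-j}\operatorname{Cov}(\Pi_{j-1},\xi_j)=\sum_{1\le k<j\le n}m^{n-j}\operatorname{Cov}(\Pi_k-\Pi_{k-1},\,\xi_j-1).$$

Here $|m|\le1$, the variable $\Pi_k-\Pi_{k-1}$ depends only on the first $k$ observations, and

$$|\Pi_k-\Pi_{k-1}|=|\xi_k-1|\le\frac{CR_k}{\sqrt N},\qquad|\xi_j-1|\le\frac{CR_j}{\sqrt N}.$$

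Lemma 3.1, applied after rescaling, and (4) therefore give

$$|\mathbb E\Pi_n-m^n|\le\frac{C\phi}N\sum_{1\le k<j\le n}\delta_n(j-k)\le C\Delta_n\longrightarrow0.$$

Multiplying by $e^{-in\mathbb EW_1/\sqrt N}$, which has modulus one, we get

$$\mathbb Ee^{i\langle(u,v),T_n\rangle}-\left(\mathbb Ee^{i(W_1-\mathbb EW_1)/\sqrt N}\right)^n\longrightarrow0. \tag{5}$$

*Step 2. The independent limit.* By (2), $\mathbb EW_1=O(\phi)$ and $\mathbb E|W_1-\mathbb EW_1|^3=O(\phi)$. Together with (3), the first bound gives

$$\frac{\operatorname{Var}W_1}\phi\longrightarrow\sigma^2=c_2f(x)\left(u^2+2uv\,r(x)+v^2g_2(x)\right).$$

Since $N=n\phi\to+\infty$, Taylor's formula yields

$$\mathbb Ee^{i(W_1-\mathbb EW_1)/\sqrt N}=1-\frac{\operatorname{Var}W_1}{2n\phi}+O\left(\frac1{n\sqrt N}\right)=1-\frac{\sigma^2+o(1)}{2n}.$$

The $n$-th power tends to $e^{-\sigma^2/2}$, the characteristic function of $\mathcal N(0,\Gamma)$ at $(u,v)$. The result follows from (5) and Lévy's continuity theorem. ∎

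Theorem 3.2 contains Theorem 4.4 of [10], which has the same conclusion. Besides **(K1)**, **(K2)**, **(D1)**, **(R1)** and **(M1)**, that theorem assumes the following.

- $\mathrm P(A_j\cap A_k)=f_2(x)\psi(h)$ for $j\ne k$, with $\psi(h)$ at most a constant multiple of $\phi^2(h)$. This implies **(D2′)**.
- $n\phi^a(h)\to+\infty$ for some $a>1$. This implies $n\phi(h)\to+\infty$, because $\phi(h)\to0$.
- $\alpha(n)\sim n^{-\beta}$ with $\beta>3a/(a-1)$. This implies **(α1′)**, because $3a/(a-1)>3$.
- An equicontinuity condition **(R2)** on $\mathbb E(Y_jY_k|X_j,X_k)$ and $\mathbb E(Y_k|X_j,X_k)$. We have not used it.

### 3.2. The regression estimator

The δ-method would now give the limit law of $\widehat r_n$ centered at $\mathbb E\widehat g_n/\mathbb E\widehat f_n$. Theorem 4.5 of [10] is stated with the centering $\mathbb E\widehat r_n$, which needs a further argument. We obtain both by linearizing the quotient in $L^1$.

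**Theorem 3.3.** *Under the assumptions of Theorem 3.2, if $f(x)>0$, then*

$$\sqrt{n\phi(h)}\left(\widehat r_n-\mathbb E\widehat r_n\right)\xrightarrow{d}\mathcal N\left(0,\ c_2\,\frac{g_2(x)-r^2(x)}{f(x)}\right).$$

*The same holds with $\mathbb E\widehat g_n/\mathbb E\widehat f_n$ in place of $\mathbb E\widehat r_n$.*

*Proof:* Let $\mu_n=\mathbb E\widehat f_n$, $\rho_n=\mathbb E\widehat g_n/\mu_n$ and $D_n=\widehat g_n-\rho_n\widehat f_n$. Then $\mathbb ED_n=0$, and (3) gives $\mu_n\to f(x)$ and $\rho_n\to r(x)$. By Theorem 3.2 and Slutsky's lemma, $\sqrt ND_n/\mu_n=\langle(-\rho_n,1),T_n\rangle/\mu_n$ converges to the stated normal law.

We have $D_n=(\widehat r_n-\rho_n)\widehat f_n$, also when $\widehat f_n=0$. Hence

$$\widehat r_n-\rho_n=\frac{D_n}{\mu_n}+Q_n,\qquad Q_n=(\widehat r_n-\rho_n)\left(1-\frac{\widehat f_n}{\mu_n}\right).$$

As $\mathbb E\widehat r_n-\rho_n=\mathbb EQ_n$, both assertions follow if $\sqrt N\,\mathbb E|Q_n|\to0$.

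By (2) and Lemma 3.1, $\operatorname{Var}(\sum_{j\le n}W_j)\le CN(1+\Delta_n)$ for fixed $u,v$. So $\widehat f_n$, $\widehat g_n$ and $D_n$ have variances $O(1/N)$. The Cauchy–Schwarz inequality then gives $\sqrt N\,\mathbb E|Q_n|\le C\|\widehat r_n-\rho_n\|_2$, and it remains to show that this norm tends to zero.

Let $B=\{\widehat f_n<\mu_n/2\}$, so that $\mathrm P(B)\le C/N$ by Chebyshev's inequality. Outside $B$ we have $|\widehat r_n-\rho_n|\le2|D_n|/\mu_n$. Moreover, $\widehat r_n$ is either zero or a weighted average of the $Y_j$ for which $A_j$ occurs. Thus $0\le\widehat r_n\le\max_{j\le n}R_j$, and $\mathbb E\widehat r_n^{\,p}\le n\,\mathbb ER_1^p\le CN$. By Hölder's inequality,

$$\|\widehat r_n-\rho_n\|_2\le\frac{2\|D_n\|_2}{\mu_n}+\|\widehat r_n-\rho_n\|_p\,\mathrm P(B)^{1/2-1/p}\le C\left(N^{-1/2}+N^{2/p-1/2}\right),$$

which tends to zero because $p>4$. ∎

The variance printed in Theorems 3.4 and 4.5 of [10] is $c_2\left(g_2(x)-r^2(x)/f(x)\right)$, and should be replaced by the one above. Indeed, for $Y\equiv1$ the estimator equals $1$ outside an event of probability $O(1/N)$, so the limit is degenerate, whereas the printed expression equals $c_2(1-1/f(x))$. The matrix $\Gamma$ is not affected.
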